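\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools,enumitem,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spann}{\operatorname{span}}
\DeclarePairedDelimiter{\dotp}{\langle}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt}

\title{Blind deconvolution from a random start: a subsampled subgradient
method succeeds with $O(d_1+d_2)$ Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
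\maketitle

\begin{abstract}
A subgradient method started at a spectral estimate solves the $\ell_1$
formulation of blind deconvolution from an optimal number of Gaussian
measurements. D\'iaz \cite{diaz} observed that a random start seems to work
equally well, and left the explanation open. We prove that it does when each
step uses a random fraction $\theta<1$ of one fixed data set, for instance
$\theta=0.99$. Suppose that the dimensions $d_1\asymp d_2$ grow and that the
number of measurements is a sufficiently large constant times $d_1+d_2$. Start
from a balanced Gaussian point of any fixed scale, and cap Polyak's step size at
a small constant. With probability tending to one, the iterates approach a
solution in $O(\log(d_1+d_2))$ steps, and the error then decreases geometrically
for exponentially many steps. With a quantile step size the method tolerates any
fixed fraction below one of independent additive outliers. The main tool is a
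concentration bound along the trajectory whose error is proportional to the
correlation with the signal. The case $\theta=1$ remains open.
\end{abstract}

\section{Introduction}

Nonsmooth losses are attractive for low-rank recovery because they resist
outliers and grow sharply around the solution. Their guarantees, however, are
mostly local. One first computes a spectral estimate, and only then runs the
optimization method. Experiments suggest that the first stage can be skipped.
This paper proves that it can, at the optimal sample size, for a stochastic
subgradient method applied to real blind deconvolution.

The task is to find $(\bar w,\bar x)\in\RR^{d_1}\times\RR^{d_2}$, up to scaling,
from
\[
y_i=\dotp{a_i,\bar w}\dotp{b_i,\bar x}+\xi_i,\qquad i=1,\dots,m.
\]
Here $a_i$ and $b_i$ are standard Gaussian vectors, the corruptions $\xi_i$ are
identically distributed, and all these variables are independent. We assume only
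that $\PP(\xi_i=0)\ge\kappa$ for some $\kappa>0$, so $\kappa=1$ is the noiseless
case. Charisopoulos, Davis, D\'iaz and Drusvyatskiy \cite{cddd} proposed to
minimize
\begin{equation}\label{eq:loss}
f_S(w,x)=\frac1m\sum_{i=1}^m\big|\dotp{a_i,w}\dotp{b_i,x}-y_i\big|,
\end{equation}
and showed that a two-stage method succeeds with $m\gtrsim n:=d_1+d_2$. This
order is optimal, as there are $n-1$ degrees of freedom.

D\'iaz \cite{diaz} found numerically that Polyak's subgradient method solves
\eqref{eq:loss} from a random start once $m/n$ exceeds a small constant. He
proved that the spurious critical points in a bounded set lie near the subspace
$\bar w^\perp\times\bar x^\perp$, and asked whether a well-tuned subgradient
method avoids them. Knowing their location does not settle the question. A random
point is within $O(n^{-1/2})$ of that subspace, so the method starts in exactly
the region that may contain them.

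\subsection{Main contributions}

Write $z=(w,x)$. At step $t$ we form a batch $I_t$ by keeping each of the $m$
measurements independently with probability $\theta$. The data are never
refreshed. Set
\[
f_t(z)=\frac1{\theta m}\sum_{i\in I_t}\big|\dotp{a_i,w}\dotp{b_i,x}-y_i\big|,
\]
let $\zeta_t\in\partial f_t(z_t)$ be the subgradient computed with $\sign(0)=0$,
and iterate
\begin{equation}\label{eq:method}
z_{t+1}=z_t-\min\{\eta,\tau_t\}\,\zeta_t .
\end{equation}
We consider two choices of $\tau_t$:
\begin{equation}\label{eq:rules}
\tau_t=\frac{f_t(z_t)}{\|\zeta_t\|^2}\quad(\text{Polyak, for }\kappa=1),
\qquad
\tau_t=\frac{\kappa\,q(z_t)}{6\|z_t\|^2}\quad(\text{quantile, for any }\kappa).
\end{equation}
Here $q(z)$ is the $\lceil\kappa m/2\rceil$-th smallest of the $m$ absolute
residuals at $z$. If $\zeta_t=0$, the iterate does not move. Both rules are
invariant under rescaling the problem, so we normalize
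$\|\bar w\|=\|\bar x\|=1$. As in the experiments of \cite{diaz}, we start from
independent vectors
\begin{equation}\label{eq:init}
w_0\sim N(0,\nu^2I/d_1),\qquad x_0\sim N(0,\nu^2I/d_2).
\end{equation}

\begin{theorem}[Recovery from a random start]\label{thm:main}
For every $\kappa\in(0,1]$ and $\nu>0$ there is $\eta_0>0$ such that, for all
$\eta\in(0,\eta_0]$, $\theta\in(0,1)$ and $\Gamma\ge1$, there are $C,c>0$ with
the following property. Fix a law for the corruptions with
$\PP(\xi_i=0)\ge\kappa$, and let $n=d_1+d_2\to\infty$ with
\[
\Gamma^{-1}\le d_1/d_2\le\Gamma\qquad\text{and}\qquad C\le m/n=O(1).
\]
Then, with probability tending to one, the method
\eqref{eq:method}--\eqref{eq:init} satisfies
\[
\|w_tx_t^\top-\bar w\bar x^\top\|\le e^{-ct}
\qquad\text{for all }\ C\log n\le t\le e^{n/2}.
\]
\end{theorem}

The method uses no projection, regularizer or rebalancing, and its starting point
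need not be small. The upper limit on $t$ serves only to exclude the
exponentially rare unrepresentative batches. If subsampling is switched off after
$C\log n$ steps, the same proof gives the bound for all later $t$.

\paragraph{The difficulty.} Sample subgradients are uniformly within about
$\sqrt{n/m}$ of population gradients. When $m\asymp n$ this error is a constant,
whereas the force pulling a random point toward the signal has size $n^{-1/2}$.
Uniform concentration therefore says nothing during the first $\Theta(\log n)$
steps. Moreover, the update is discontinuous. This obstructs leave-one-out
arguments, which need nearby trajectories to remain close.

\paragraph{Concentration along the trajectory.} Theorem~\ref{thm:relative} shows
that, at the points actually visited, the error in the direction of the signal is
a small multiple of a weighted running maximum of the correlation. Measurement
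$i$ is unchanged when $\dotp{a_i,\bar w}$ and $\dotp{b_i,\bar x}$ both change
sign. The iterates learn these hidden signs only through their own correlation
with the signal, and a martingale measures how fast they do so. Subsampling keeps
successive subgradients quantitatively independent, and this bounds the
increments of the martingale.

\paragraph{What is not proved.} We do not treat $\theta=1$, nor the uncapped
Polyak step used in the experiments of \cite{diaz}. Our constant $C$ is large and
deteriorates as $\theta\to1$. The corruptions may not depend on the sensing
vectors.

\subsection{Related work}

Local linear convergence on sharp weakly convex functions is established in
\cite{ddmp,cddd}, and our last step adapts that argument. General results give
convergence to critical points \cite{cll} or avoidance of active strict saddles
\cite{ddj}. These need not imply recovery: Wang, D\'iaz and Jiang \cite{wdj}
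showed that the analogous loss for phase retrieval has sharp spurious local
minima with probability bounded away from zero. Our proof does not classify the
critical points of $f_S$. Ma and Fattahi \cite{mf} analyze the subgradient method
for matrix sensing from a small spectral start, and Proposition~\ref{prop:unif}(a)
is a version of their Sign-RIP. Tan and Vershynin \cite{tv} allow an arbitrary
start in nonsmooth phase retrieval, using a fresh sample at each step and a
logarithmic oversampling factor.

For smooth losses, random starts are analyzed in \cite{ccfm,ls} with logarithmic
oversampling. In the present measurement model, Chandrasekher, Lou and Pananjady
\cite{clp} treat alternating minimization with fresh samples, and McRae
\cite{mcrae} proves that the least squares landscape is benign when
$m\gtrsim n\log n$. We know of no earlier recovery guarantee for \eqref{eq:loss}
from a random start with $m=O(n)$.

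We use the Gaussian conditioning of Bolthausen \cite{bolt}, in a form close to
\cite{lu}. The resulting description of a single measurement is that of dynamical
mean-field theory, established for stochastic gradient methods on bounded time
intervals in \cite{gerbelot,fw}. The works \cite{lfw,csx} use conditioning to
follow approximate message passing from a random start for logarithmically many
steps. They are the closest to ours in method. Message passing subtracts an
Onsager term that cancels the effect of reusing the data. Here that term remains,
and it appears inside a sign function. The capped Polyak step is studied in
\cite{sps}, quantile step sizes in \cite{zamx}, and the near conservation of
$\|w\|^2-\|x\|^2$ in \cite{dhl}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:pop}
and~\ref{sec:sample} collect the properties of the population and sample
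objectives that we need. Section~\ref{sec:traj} follows the iterates and proves
Theorem~\ref{thm:main}, and Section~\ref{sec:concl} discusses open questions. The
longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The matrices $A$ and $B$ have rows $a_i^\top$ and $b_i^\top$. For matrices,
$\|\cdot\|$ is the operator norm. On $\RR^m$ we write $\odot$ for the entrywise
product and $\dotp{u,u'}_m=\dotp{u,u'}/m$, with norm $\|\cdot\|_m$. Let
$X(z)=wx^\top-\bar w\bar x^\top$, $\bar z=(\bar w,\bar x)$ and
$\cS=\{z:X(z)=0\}$.

\paragraph{Coordinates.} Let $\Pi$ project onto $\bar w^\perp$. Decompose
$w=\alpha\bar w+\hat w$ and $x=\beta\bar x+\hat x$ orthogonally, let
$\hat z=(\hat w,\hat x)$, and put
\begin{gather*}
\ell=\|\hat w\|,\quad \ell'=\|\hat x\|,\quad R=\|\hat z\|,\quad
r=\min\{\ell,\ell'\},\quad s=\ell\ell',\\
D=\|w\|^2-\|x\|^2,\qquad v^\pm=(\alpha\pm\beta)/2,\qquad
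|v|=\max\{|v^+|,|v^-|\}.
\end{gather*}
A prime denotes the object obtained by exchanging the roles of $(w,A)$ and
$(x,B)$. \emph{Every statement about $w$ is also asserted for $x$.}

\paragraph{Constants.} By passing to subsequences we may assume that $d_1/m$ and
$d_2/m$ converge. Set
\[
\delta=\lim n/m>0,\qquad L=\log(1/\delta),\qquad \Delta=L^2\sqrt\delta .
\]
The constants $c_0,C_0$ depend only on $(\kappa,\nu)$. The constants $c,C$, and
those in $O(\cdot)$, may also depend on $(\eta,\theta,\Gamma)$. All may change
from line to line, and none depends on $\delta$, $n$ or $t$. We first take $\eta$
small, then $\delta$ small, and then $n$ large, usually without comment. We write
$F\preceq G$ for $F\le L^CG$. ``With high probability'' means with probability
tending to one as $n\to\infty$.

\paragraph{Probabilistic tools.} We use three standard facts.
\begin{enumerate}[label=\textup{(T\arabic*)}]
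\item A family of sets with $k$ real parameters has VC dimension $O(k)$ if it is
defined by a bounded number of polynomial inequalities of bounded degree. It has
VC dimension $O(kj)$ if membership can be decided by $j$ arithmetic operations
and comparisons \cite{gj}.
\item Let $\mathcal H$ be a class of functions with envelope $F\in L^2$ whose
subgraphs have VC dimension at most $V$. For i.i.d.\ $Z_i$, the class is Donsker
and
\[
\EE\sup_{\varphi\in\mathcal H}\Big|\frac1m\sum_i\varphi(Z_i)-\EE\varphi\Big|
\le C\|F\|_2\sqrt{V/m}
\]
\cite[Sections 2.5, 2.6, 2.14]{vw}. If $F\le K$, then by bounded differences the
supremum is at most $CK\sqrt{(V+n)/m}$ with probability $1-e^{-n}$. The last
bound also holds for $\sup_\varphi|m^{-1}\sum_i\epsilon_i\varphi(Z_i)|$, with
fixed $Z_i$ and independent centered $\epsilon_i\in[-1,1]$.
\item A convex $K$-Lipschitz function of independent $[0,1]$-valued variables has
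variance at most $K^2$ \cite[Theorem 3.17]{blm}.
\end{enumerate}
Finally, let $(a,b,\xi)$ be a fresh measurement and let $X\ne0$ be fixed. Given
$b$, the variable $a^\top Xb$ is Gaussian with standard deviation at least
$\|X\|\,|b_1|$, where $b_1$ is the coordinate along the top right singular
vector. Integrating in $b_1$ gives
\begin{equation}\label{eq:smallball}
\PP\big(|a^\top Xb-\xi|\le u\|X\|\big)\le C_0\,u\log(2+1/u)\qquad(u>0).
\end{equation}

\section{Population objective}\label{sec:pop}

The population gradient at $z$ is $(\bar Yx,\bar Y^\top w)$, where
\[
\bar Y(z)=\EE\big[\sign(a^\top X(z)b-\xi)\,ab^\top\big].
\]
As in \cite{diaz}, the population loss depends only on the singular values of
$X(z)$. Additive corruptions preserve this property, and it reduces the gradient
to two scalars. The proof is in Appendix~\ref{app:pop}.

\begin{proposition}[Population gradient]\label{prop:pop}
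Suppose $X=X(z)\ne0$. Then $\|\bar Y\|\le2/\pi$ and
$\dotp{\bar Y,X}\ge(2/\pi)\kappa\|X\|$. There are scalars $\lambda,\lambda^\#$,
the same for both factors, such that
\[
\dotp{\bar w,\bar Yx}=\lambda(\alpha\|x\|^2-\beta),\qquad
\Pi\bar Yx=h\hat w,\qquad h=\lambda\|x\|^2+\lambda^\#\ell'/\ell ,
\]
where the last term is zero if $s=0$. They satisfy
\[
c_0\le\lambda\|X\|\le C_0,\qquad|\lambda^\#|\le\lambda,\qquad
h\ge c_0\|x\|^2/\|X\|.
\]
If $\|X\|\ge1/2$, then also $\lambda^\#\le C_0\,s\log(2+1/s)$.
\end{proposition}

Let $\lambda_0>0$ be the resulting lower bound for $\lambda$ on $\{\|z\|\le1\}$.
We fix once and for all
\begin{equation}\label{eq:rates}
\Lambda=1+\eta\lambda_0/4,\qquad\rho=\Lambda^{1/100},\qquad
T=\lceil\log n/\log\Lambda\rceil,\qquad\text{so that }\rho^T\le2n^{1/100}.
\end{equation}
The correlation will grow at rate $\Lambda$. We can therefore afford errors that
grow like a small power of $\rho$ per step.

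\section{Sample objective}\label{sec:sample}

Let $S(z)\in\{-1,0,1\}^m$ list the signs of the residuals at $z$, and let
$\omega_{t,i}=\theta^{-1}\mathbf 1\{i\in I_t\}$. The chosen subgradient of $f_t$
at $z$ is $(Y_t(z)x,Y_t(z)^\top w)$, where
\[
Y_t(z)=\frac1m\sum_i\omega_{t,i}S_i(z)\,a_ib_i^\top .
\]
Both results of this section are proved in Appendix~\ref{app:sample}.

\begin{proposition}[Uniform estimates]\label{prop:unif}
With high probability, the following hold for all $z$ and all $t\le e^{n/2}$.
\begin{enumerate}
\item $\|Y_t(z)-\bar Y(z)\|\le\Delta$. In particular, $\|Y_t(z)\|\le1$ and
$\dotp{Y_t(z),X(z)}\ge\frac\kappa2\|X(z)\|$.
\item $\|Y_t(z)-Y_t(0)\|\preceq\|w\|\|x\|+\delta$.
\item $c_0\|X(z)\|\le q(z)\le3\|X(z)\|$.
\item If $z\notin\cS$, at least $m/4$ indices satisfy $S_i(z)\neq0$ and
$\|x\|\le|\dotp{b_i,x}|\le2\|x\|$.
\end{enumerate}
\end{proposition}

Until the proof of Theorem~\ref{thm:main}, $(z_t)$ denotes the
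\emph{constant-step} sequence $z_{t+1}=z_t-\eta\zeta_t$. A subscript $t$ on a
function of $z$ means evaluation at $z_t$. Thus
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\frac\eta mA^\top u_t,\qquad
u_t:=\omega_t\odot S(z_t)\odot Bx_t .
\end{equation}
The assumption $\theta<1$ enters only through the next proposition.

\begin{proposition}[Effect of subsampling]\label{prop:batch}
Let $H=\lceil\delta^{-1/4}\rceil$. With high probability, the following hold for
every $t\le T$ such that $z_0,\dots,z_t\notin\cS$.
\begin{enumerate}
\item For all real $\gamma_0,\dots,\gamma_t$ and all $j\le t$,
\[
|\gamma_j|\,\|x_j\|\le C\rho^{t-j}\Big\|\sum_{k\le t}\gamma_ku_k\Big\|_m .
\]
\item $\|Y_t(z_t)x_t\|\ge c\sqrt\delta\,\|x_t\|$, and
\[
\Big\|\hat w_t-\eta\sum_{j=t}^{t+H-1}\Pi Y_j(0)x_t\Big\|
\ge c\sqrt{H\delta}\,\|x_t\|.
\]
\end{enumerate}
\end{proposition}

\section{The trajectory}\label{sec:traj}

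Let $\mathsf e_t=\dotp{\bar w,(Y_t(z_t)-\bar Y(z_t))x_t}$ be the sampling error
in the direction of the signal. By Proposition~\ref{prop:pop},
\begin{equation}\label{eq:signal}
v^\pm_{t+1}=\Big(1+\eta\lambda_t\big(\pm1-\tfrac12\|z_t\|^2\big)\Big)v_t^\pm
+\tfrac12\eta\lambda_tD_tv_t^\mp-\tfrac12\eta(\mathsf e_t\pm\mathsf e'_t).
\end{equation}
So $v^+$ is unstable once $\|z_t\|$ is small. We must show that the errors cannot
cancel this instability.

\subsection{Near the spurious subspace}

Let $t_1$ be the first time $t$ at which
\[
|v_t|>\delta^{9/20}R_t,\qquad\text{or}\qquad
\sum_{j\le t}|v_j|^2>\Delta,\qquad\text{or}\qquad t=T.
\]
Before $t_1$ the iterates drift toward the origin, and neither factor becomes too
small compared with the other. This is proved in Appendix~\ref{app:geom}.

\begin{lemma}\label{lem:geom}
With high probability, the following hold for all $k\le t<t_1$.
\begin{enumerate}
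\item $\|z_t\|\le C_0$, $\|X_t\|\ge1/2$, $h_t\le C_0$, $|D_t|\le CL^2\Delta$, and
$\|z_t\|^2\le C/(t+1)+CL^2\Delta$.
\item $r_t\ge\delta^{2/5}R_t$ and $\|w_t\|\le2\ell_t$. If $r_t<R_t/2$, then
$R_t^2\preceq\sqrt\delta$.
\item $r_{t+1}\le\rho r_t$, $\ R_t/3\le R_{t+1}\le\rho R_t$,
$\ R_k\le C\rho^{t-k}R_t$, and $r_t\ge n^{-1/50}$.
\item For some $\vartheta_{t,k}\in[0,1]$, we have
$\|\hat w_t-\vartheta_{t,k}\hat w_k\|\le3\Delta\sum_{j=k}^{t-1}R_j$.
\end{enumerate}
\end{lemma}

The next theorem is the central estimate. Uniform concentration gives only
$|\mathsf e_t|\le\Delta\|x_t\|$, whereas the bound below starts at order
$n^{-1/2}$. Its proof is in Appendix~\ref{app:relative}.

\begin{theorem}[Concentration along the trajectory]\label{thm:relative}
On an extension of the probability space there is a random variable $N\ge0$ with
$\EE N\le C$ and the following property. Define
\[
V_0=\max\{|v_0|,N/\sqrt n\},\qquad V_{t+1}=\max\{\rho^7V_t,|v_{t+1}|\}.
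\]
Then, with high probability,
\[
|\mathsf e_t|+|\mathsf e'_t|\le C\delta^{1/40}V_t\qquad\text{for all }t<t_1 .
\]
\end{theorem}

This already gives escape with constant probability. To make the probability tend
to one we use the following lemma, proved in Appendix~\ref{app:normal}.

\begin{lemma}\label{lem:normal}
For each fixed $t$, the variable $\sqrt n\,v_t^+$ converges in law to a centered
Gaussian.
\end{lemma}

\begin{theorem}[Escape]\label{thm:escape}
With high probability,
\[
\|z_{t_1}\|\le\delta^{6/25}\qquad\text{and}\qquad
|v^+_{t_1}|\ge\max\big\{n^{-1/2},\,c\,\delta^{9/20}\|z_{t_1}\|\big\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:signal}, Lemma~\ref{lem:geom}(a) and Theorem~\ref{thm:relative},
\[
v^\pm_{t+1}=\Lambda_t^\pm v_t^\pm+O(\delta^{1/40}V_t)\qquad(t<t_1),
\]
with $\Lambda_t^+\in[\frac12,2]$ and $\Lambda_t^-\in[\frac12,1]$. Hence
$|v^-_{t+1}|\le\rho^7V_t$ and
\begin{equation}\label{eq:envelope}
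V_{t+1}=\max\{\rho^7V_t,|v^+_{t+1}|\}\le3V_t .
\end{equation}
Also $\EE[\sqrt nV_0]\le C$, and $R_t\ge3^{-t}R_0$ for $t\le t_1$. It follows
that $t_1\to\infty$ in probability. This conclusion does not use
Lemma~\ref{lem:normal}.

By Lemma~\ref{lem:geom}(a) there is a constant $t_0$ such that $\|z_t\|\le1$ for
$t_0\le t<t_1$. For these times $\Lambda_t^+\ge1+2(\Lambda-1)$. With probability
at least $3/4$ we have $|v_0^+|\ge cn^{-1/2}$ and $V_0\le Cn^{-1/2}$. In that
case
\[
|v^+_{t_0}|\ge2^{-t_0}|v_0^+|-C\delta^{1/40}V_0\ge c_*V_{t_0}
\]
for a constant $c_*\in(0,1]$ that does not depend on $\delta$.

Call a time $t\in[t_0,t_1]$ \emph{dominant} if $|v_t^+|\ge c_*V_t$. If $t<t_1$ is
dominant, then $|v^+_{t+1}|\ge\Lambda|v_t^+|$, and by \eqref{eq:envelope} the
time $t+1$ is dominant too. So, for each fixed $t\ge t_0$, the event
$\sqrt n|v_t^+|\ge c\Lambda^t$ has probability at least $3/4-o(1)$. The Gaussian
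in Lemma~\ref{lem:normal} must then have standard deviation at least
$c\Lambda^t$.

If $t\in[t_0,t_1]$ is not dominant, then no earlier time is, and
\eqref{eq:envelope} gives
$|v_t^+|\le V_t=\rho^{7(t-t_0)}V_{t_0}\le C\rho^{7t}V_0$. Therefore $t$ is
dominant, and $|v_t^+|\ge n^{-1/2}$, whenever $\sqrt nV_0\le\rho^t$ and
$\sqrt n|v_t^+|>C\rho^{8t}$. For fixed $t$ this fails with probability at most
\[
C\rho^{-t}+C(\rho^8/\Lambda)^t+o(1),
\]
and the first two terms are as small as we wish when $t$ is large.

From such a time on, $|v^+|$ grows by a factor of at least $\Lambda$ per step.
Since $\Lambda^T\ge n$ and $|v_{t_1-1}|^2\le\Delta$, this forces $t_1<T$. It also
gives $|v^+_{t_1}|\ge n^{-1/2}$. As $t_1$ is dominant,
$\sum_{j\le t_1}|v_j|^2\le CV_{t_1}^2\le C|v^+_{t_1}|^2$. So either of the other
two exit conditions yields $|v^+_{t_1}|\ge c\delta^{9/20}\|z_{t_1}\|$. Finally,
$\|z_{t_1}\|\le2\|z_{t_1-1}\|\preceq\delta^{1/4}$ by Lemma~\ref{lem:geom}(a),
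because $t_1\to\infty$.
\end{proof}

\subsection{Convergence to a solution}

After time $t_1$ the correlation exceeds the uniform error $\Delta\|z\|$, and the
rest of the argument is deterministic. Put $\kappa_0=\kappa/400$. The next lemma
is proved in Appendix~\ref{app:climb}.

\begin{lemma}\label{lem:climb}
On the events of Proposition~\ref{prop:unif} and Theorem~\ref{thm:escape}, there
is $t_2\le C\log n$ such that $z_{t_2}$ is within $2\kappa_0$ of $\bar z$ or
$-\bar z$. Moreover, $\|z_t\|\le2$ and $\|X_t\|\ge\kappa_0$ for $t_1\le t<t_2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $Y=Y_t(z_t)$. In the noiseless case $f_t(z_t)=\dotp{Y,X_t}$. Since
$\|\zeta_t\|\le\|z_t\|$, Proposition~\ref{prop:unif}(a),(c) shows that both rules
in \eqref{eq:rules} satisfy
\begin{equation}\label{eq:tau}
\frac{c_0\|X_t\|}{\|z_t\|^2}\le\tau_t\le\frac{\dotp{Y,X_t}}{\|\zeta_t\|^2}.
\end{equation}
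By Lemmas~\ref{lem:geom}(a) and~\ref{lem:climb}, the left side is at least $\eta$
for $t<t_2$. So the method \eqref{eq:method} coincides with the constant-step
sequence up to time $t_2$. From here on $(z_t)$ denotes the iterates of
\eqref{eq:method}, and $\eta_t=\min\{\eta,\tau_t\}$. By the symmetry
$z\mapsto-z$, assume $\|z_{t_2}-\bar z\|\le2\kappa_0$.

Suppose that $\|z_t-\bar z\|\le1/2$ and that
$\varsigma_t:=\dist(z_t,\cS)\le2\kappa_0$. If $\varsigma_t=0$, the method stays
at $z_t$, so assume $\varsigma_t>0$. We have $\alpha_t,\beta_t\ge1/2$, and
comparison with the solution $(\alpha_t\bar w,\bar x/\alpha_t)$ gives
$\varsigma_t\le2\|X_t\|_F\le3\|X_t\|$. Hence
$\dotp{Y,X_t}\ge\kappa\varsigma_t/6$. If $z^*$ is a nearest solution, then
\[
\dotp{\zeta_t,z_t-z^*}=\dotp{Y,X_t+(w_t-w^*)(x_t-x^*)^\top}
\ge\dotp{Y,X_t}-\varsigma_t^2/2\ge\tfrac34\dotp{Y,X_t}.
\]
With the upper bound in \eqref{eq:tau}, this gives
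$\varsigma_{t+1}^2\le\varsigma_t^2-\frac12\eta_t\dotp{Y,X_t}$, and so
\[
\varsigma_{t+1}\le\varsigma_t-\kappa\eta_t/24 .
\]
Step $t$ has length at most $2\eta_t$. The total distance traveled after $t_2$ is
thus at most $96\kappa_0/\kappa<1/4$, and both suppositions persist by induction.
The lower bound in \eqref{eq:tau} gives $\eta_t\ge c\varsigma_t$. Therefore
$\|X_t\|\le C\varsigma_t\le C(1-c)^{t-t_2}$ for $t_2\le t\le e^{n/2}$. Adjusting
the constants completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

With $O(d_1+d_2)$ Gaussian measurements, a subgradient method that omits a fixed
fraction of the data at each step needs no spectral initialization. The proof
does not exclude traps near the spurious subspace. It shows that a trajectory
started independently of the data feels a sampling error too weak to hold it
there.

Two questions remain. The first is the full-batch method. Only
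Proposition~\ref{prop:batch} uses $\theta<1$, but without subsampling successive
vectors $u_t$ may be nearly collinear, so a new idea seems necessary. The second
is to find the smallest ratio $m/n$ at which recovery occurs. The experiments in
\cite{diaz} suggest a value near three for Polyak's method, far below what our
estimates give.

\begin{thebibliography}{99}\small
\bibitem{diaz} M. D\'iaz. The nonsmooth landscape of blind deconvolution.
arXiv:1911.08526.
\bibitem{cddd} V. Charisopoulos, D. Davis, M. D\'iaz, D. Drusvyatskiy. Composite
optimization for robust blind deconvolution. arXiv:1901.01624.
\bibitem{ddmp} D. Davis, D. Drusvyatskiy, K. MacPhee, C. Paquette. Subgradient
methods for sharp weakly convex functions. arXiv:1803.02461.
\bibitem{cll} Z. Cai, L. Lai, T. Li. Global convergence of the subgradient method
for robust signal recovery. arXiv:2601.10062.
\bibitem{ddj} D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds,
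stratifications, and convergence to local minima in nonsmooth optimization.
arXiv:2108.11832.
\bibitem{wdj} P. Wang, M. D\'iaz, L. Jiang. Benign population landscapes do not
transfer to empirical risk minimization in nonsmooth optimization.
arXiv:2611.01384.
\bibitem{mf} J. Ma, S. Fattahi. Global convergence of sub-gradient method for
robust matrix recovery: small initialization, noisy measurements, and
over-parameterization. arXiv:2202.08788.
\bibitem{tv} Y. S. Tan, R. Vershynin. Online stochastic gradient descent with
arbitrary initialization solves non-smooth, non-convex phase retrieval.
\emph{J. Mach. Learn. Res.}, 2023.
\bibitem{ccfm} Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random
initialization: fast global convergence for nonconvex phase retrieval.
\emph{Math. Program.}, 2019.
\bibitem{ls} K. Lee, D. St\"oger. Randomly initialized alternating least squares:
fast convergence for matrix sensing. arXiv:2204.11516.
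\bibitem{clp} K. A. Chandrasekher, M. Lou, A. Pananjady. Alternating minimization
for generalized rank one matrix sensing: sharp predictions from a random
initialization. arXiv:2207.09660.
\bibitem{mcrae} A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with
application to rank-one measurements. arXiv:2609.06146.
\bibitem{bolt} E. Bolthausen. An iterative construction of solutions of the TAP
equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{lu} Y. M. Lu. Householder dice: a matrix-free algorithm for simulating
dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inform.
Theory}, 2021.
\bibitem{gerbelot} C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala,
L. Zdeborov\'a. Rigorous dynamical mean field theory for stochastic gradient
descent methods. arXiv:2210.06591.
\bibitem{fw} Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass
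stochastic gradient descent in multi-index models. arXiv:2601.21093.
\bibitem{lfw} G. Li, W. Fan, Y. Wei. Approximate message passing from random
initialization with applications to $\mathbb Z_2$ synchronization.
\emph{Proc. Natl. Acad. Sci. USA}, 2023.
\bibitem{csx} Y. Chen, Y. Shen, X. Xu. Approximate message passing with random
initialization for phase retrieval. arXiv:2608.01654.
\bibitem{sps} N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic
Polyak step-size for SGD: an adaptive learning rate for fast convergence.
\emph{AISTATS}, 2021.
\bibitem{zamx} Z. Zheng, N. S. Aybat, S. Ma, L. Xue. Adaptive algorithms for
robust phase retrieval. Preprint, 2024.
\bibitem{dhl} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep
homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{gj} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension
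of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{vw} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical
Processes}. Springer, 1996.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:pop}}\label{app:pop}

For unit vectors $e,e'$ we have
$|e^\top\bar Ye'|\le\EE|\dotp{a,e}\dotp{b,e'}|=2/\pi$. Integrating first in $a$
and $\xi$ gives
\[
\bar Y=X\,\EE\big[\Phi(\|Xb\|)\,bb^\top\big],\qquad
\Phi(u)=\sqrt{2/\pi}\;u^{-1}\,\EE e^{-\xi^2/(2u^2)},
\]
where $\kappa\le\sqrt{\pi/2}\,u\Phi(u)\le1$. Hence
$\dotp{\bar Y,X}\ge\kappa\sqrt{2/\pi}\,\EE\|Xb\|\ge(2/\pi)\kappa\|X\|$.

Write $X=U\diag(\sigma_1,\sigma_2)V^\top$ with $\sigma_1\ge\sigma_2\ge0$. Then
$\bar Y=U\diag(\varphi_1,\varphi_2)V^\top$, where
\[
\varphi_j=\sigma_j\,
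\EE\Big[\Phi\Big(\sqrt{\sigma_1^2b_1^2+\sigma_2^2b_2^2}\Big)b_j^2\Big].
\]
The bounds on $\Phi$ give $\varphi_1\ge c_0$. After integrating in $b_1$, they
also give $0\le\varphi_2\le C_0(\sigma_2/\sigma_1)\log(2\sigma_1/\sigma_2)$. The
$\varphi_j$ are the partial derivatives of the symmetric convex function
$\EE[|\sigma_1a_1b_1+\sigma_2a_2b_2-\xi|-|\xi|]$, so $\varphi_1\ge\varphi_2$.

We also have $\varphi_1-\varphi_2\le C_0(\sigma_1-\sigma_2)/\sigma_1$. This is
clear when $\sigma_2\le\sigma_1/2$. Otherwise write
$\varphi_j=\sigma_j^{-1}\EE[\Phi(\|G\|)G_j^2]$ with
$G\sim N(0,\diag(\sigma_1^2,\sigma_2^2))$. Differentiating the density of $G$
shows that $\|\nabla\varphi_j\|\le C_0/\sigma_1$ in this range. The claim follows
because $\varphi_1=\varphi_2$ when $\sigma_1=\sigma_2$.

Define $\lambda$ and $\lambda^\#$ by
\[
\lambda\pm\lambda^\#=\frac{\varphi_1\pm\varphi_2}{\sigma_1\pm\sigma_2},
\]
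taking $\lambda^\#=0$ if $\sigma_1=\sigma_2$. Both quotients lie in
$[0,C_0/\sigma_1]$, and the first is at least $c_0/\sigma_1$. This gives the
bounds on $\lambda$ and $|\lambda^\#|$. Moreover,
\[
\bar Y=\lambda X+\lambda^\#X^\#,\qquad X^\#=U\diag(\sigma_2,\sigma_1)V^\top .
\]
If $s=0$, then $\sigma_2=\lambda^\#=0$, and the remaining claims follow from
$Xx=\|x\|^2w-\beta\bar w$.

If $s>0$, use the bases $(\bar w,\hat w/\ell)$ and $(\bar x,\hat x/\ell')$. In
them $\det X=-s$, so $\sigma_1\sigma_2=s$, and
\[
X=\begin{pmatrix}\alpha\beta-1&\alpha\ell'\\ \beta\ell&s\end{pmatrix},\qquad
X^\#=sX^{-\top}=
\begin{pmatrix}-s&\beta\ell\\ \alpha\ell'&1-\alpha\beta\end{pmatrix}.
\]
Thus $X^\#x=(\ell'/\ell)\hat w$ and $X^{\#\top}w=(\ell/\ell')\hat x$, which gives
the formulas for the gradient. Since $\Pi X=\hat wx^\top$, the Cauchy--Schwarz
inequality yields
\[
h=\EE\big[\Phi(\|Xb\|)\dotp{b,x}^2\big]
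\ge c_0\frac{(\EE|\dotp{b,x}|)^2}{\EE\|Xb\|}\ge c_0\frac{\|x\|^2}{\|X\|}.
\]
Finally, $\varphi_2=\lambda\sigma_2+\lambda^\#\sigma_1$ gives
$\lambda^\#\le\varphi_2/\sigma_1\le C_0s\sigma_1^{-3}\log(2\sigma_1^2/s)$. This
implies the last claim. \qed

\section{Proofs for Section~\ref{sec:sample}}\label{app:sample}

For a fixed set $J$ of rows, $\|A_J\|\le\sqrt{|J|}+\sqrt{d_1}+u$ with probability
at least $1-e^{-u^2/2}$. A union bound and the chi-square tail bound show that,
with high probability,
\begin{equation}\label{eq:submatrix}
\|A\|\le2\sqrt m,\qquad\min_i\|\Pi a_i\|^2\ge d_1/2,\qquad
\|A_J\|^2\le CL\max\{n,|J|\}\ \text{ for all }J.
\end{equation}
We work on this event. Let $K=C\sqrt L$ with $C$ large. Then, for every unit
vector $e$, at most $n$ indices have $|\dotp{a_i,e}|>K$. Also, for bounded
coefficients $\epsilon_i$,
\begin{equation}\label{eq:fewrows}
\Big\|\frac1m\sum_{i\in J}\epsilon_ia_ib_i^\top\Big\|
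\le CL\max\{\delta,|J|/m\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:unif}}

(a) For unit vectors $e,e'$, delete from the sum $e^\top Y_t(z)e'$ the terms in
which $|\dotp{a_i,e}|$ or $|\dotp{b_i,e'}|$ exceeds $K$. By \eqref{eq:fewrows}
this changes the sum by at most $CL\delta$. It changes the mean by at most
$\delta$. The truncated summands, indexed by $(z,e,e')$, are bounded by $CK^2$,
and they form a class of VC dimension $O(n)$ by (T1). By (T2), their averages are
uniformly within $CL\sqrt\delta$ of their means with probability $1-e^{-n}$. A
union bound over $t$ gives the first claim. The other two follow from
Proposition~\ref{prop:pop}, since $X(z)$ has rank at most two and $\bar Y=0$ on
$\cS$.

(b) If $S_i(z)\ne S_i(0)$, then $|y_i|\le|\dotp{a_i,w}\dotp{b_i,x}|$. Except for
at most $2n$ indices, this forces $|y_i|\le K^2\|w\|\|x\|$. By
\eqref{eq:smallball} and the Glivenko--Cantelli theorem, at most
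$CL^2(\|w\|\|x\|+\delta)m$ signs therefore differ. Now apply \eqref{eq:fewrows}.

(c), (d) By (T1) and (T2), the empirical frequencies of the following events are
within $C\sqrt\delta$ of their probabilities, uniformly in $z$. The event
$|a^\top Xb-\xi|\le3\|X\|$ has probability at least $7\kappa/9$, by Chebyshev's
inequality. For $X\neq0$, the event $|a^\top Xb-\xi|\le c_0\|X\|$ has probability
at most $\kappa/4$, by \eqref{eq:smallball}. The event in (d) has probability at
least $0.27$. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}

(a) We test against the vectors
$\phi_j=(\omega_j-1)\odot\sign(S(z_j)\odot Bx_j)$. Condition on the data, on
$z_0$, and on the batches before time $j$. Then $\phi_j$ has bounded, independent
and centered entries.

For $k\le j$, the variable $\dotp{\phi_j,u_k}_m$ has variance at most
$C\|x_k\|^2/m$. Its mean is zero if $k<j$. If $k=j$, its mean is
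\[
\frac{1-\theta}{\theta m}\sum_i|S_i(z_j)\dotp{b_i,x_j}|\ge c\|x_j\|,
\]
by Proposition~\ref{prop:unif}(d).

For $k>j$, the multipliers $\phi_{j,i}\omega_{k,i}$ are again bounded,
independent and centered. Truncate $\dotp{b_i,x}$ at $K\|x\|$. By
\eqref{eq:submatrix} and Cauchy--Schwarz, the deleted terms contribute at most
$C\sqrt L\,\delta\|x\|$. The multiplier form of (T2) then gives, with probability
$1-e^{-n}$,
\[
\Big|\frac1m\sum_i\phi_{j,i}\omega_{k,i}S_i(z)\dotp{b_i,x}\Big|\le\Delta\|x\|
\qquad\text{for all }z.
\]
In particular this holds at $z=z_k$.

Apply Chebyshev's inequality to the cases $k\le j$, and take a union bound over
$j,k\le T$. With high probability, every sum $\Sigma=\sum_{k\le t}\gamma_ku_k$
satisfies
\[
c|\gamma_j|\|x_j\|\le C\|\Sigma\|_m+\Delta\sum_{k>j}|\gamma_k|\|x_k\|
+n^{-1/3}\sum_{k<j}|\gamma_k|\|x_k\|.
\]
For $\gamma_*=\max_j\rho^{j-t}|\gamma_j|\|x_j\|$ this implies
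\[
c\gamma_*\le C\|\Sigma\|_m
+\Big(\frac{\Delta}{\rho-1}+n^{-1/3}T\rho^T\Big)\gamma_*.
\]
By \eqref{eq:rates}, the last term can be absorbed into the left side.

(b) Both $\Pi Y_t(z_t)x_t$ and the second vector in (b) have the form
\[
e+\frac{c'}m\sum_i\Omega_i\,\epsilon_i\dotp{b_i,x_t}\,\Pi a_i .
\]
Here $c'\in\{1,-\eta\}$, the vector $e$ and the signs $\epsilon_i$ are determined
by the past, and $\Omega_i$ is a sum of $H'\in\{1,H\}$ fresh weights. Let $J$ be
the set of indices in Proposition~\ref{prop:unif}(d) at $z_t$, and condition also
on $\Omega_i$ for $i\notin J$. On $J$ we have $|\epsilon_i|=1$, as $y_i\ne0$
almost surely. By \eqref{eq:submatrix}, the expected squared norm is at least
$cH'\delta\|x_t\|^2$. By (T3), the variance of the norm is at most
$CH^2\|x_t\|^2/m$. Chebyshev's inequality and a union bound over $t\le T$ finish
the proof. \qed

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

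We work on the events of Section~\ref{sec:sample}. We may also assume that
$\ell_0,\ell_0'=\nu+o(1)$ and $v_0=o(1)$. We prove by induction on $t<t_1$ that
\begin{equation}\label{eq:induct}
s_t\le\min\{2\nu^2,\ C/(t+1)+C\Delta\},\qquad
|D_t|\le CL^2\Delta,\qquad r_t\ge\delta^{2/5}R_t .
\end{equation}
The constants produced by the inductive step do not depend on those assumed in
\eqref{eq:induct}, once $\delta$ is small.

\paragraph{One step.} Assume \eqref{eq:induct} at time $t$, and drop the
subscript. Since $|v|^2\le\Delta$, we have $|\ell^2-\ell'^2|\le CL^2\Delta$. Hence
$R^2\le2s+CL^2\Delta$, and $r<R/2$ implies $R^2\preceq\sqrt\delta$. Also
$|v|\le\delta^{1/20}r$. It follows that $\|w\|\le2\ell$, $\|z\|\le C_0$ and
$\frac12\le\|X\|\le C_0$.

Put $\psi=\lambda s+\lambda^\#$, so that $h=\psi\ell'/\ell+\lambda\beta^2$.
Proposition~\ref{prop:pop} and $|\beta|\le2\delta^{1/20}\ell'$ give
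\[
c_0s\le\psi\le C_0s\log(2+1/s).
\]
We claim that $\psi R/r\le C_0R^2\log(2+1/s)\le C_0$. If $r\ge R/2$, this follows
from $s\ge R^2/4$. Otherwise it follows from $s\ge\delta^{2/5}R^2/2$ and
$R^2\preceq\sqrt\delta$. In particular $h\le C_0$. Next,
$\lambda\beta^2\ell\le C\delta^{9/10}R\le\Delta\ell'$. With
Proposition~\ref{prop:unif}(a), we obtain
\begin{equation}\label{eq:onestep}
\big\|\hat w_{t+1}-(1-\eta\psi_t\ell'_t/\ell_t)\hat w_t\big\|
\le3\eta\Delta\ell'_t,\qquad
1-\eta\psi_t\ell'_t/\ell_t\in[\tfrac12,1].
\end{equation}
Consequently
\begin{equation}\label{eq:move}
\|\hat z_{t+1}-\hat z_t\|\le\eta(\psi_t+3\Delta)R_t,\qquad R_{t+1}\ge R_t/3 .
\end{equation}

\paragraph{The product $s$.} If $\psi_t\ge6\Delta$, then \eqref{eq:onestep} gives
$\ell_{t+1}\le\ell_t-\eta\psi_t\ell_t'/2$, and likewise for $\ell'$. So
$s_{t+1}\le s_t-cs_t^2$. Otherwise $s_t\le C\Delta$, and hence
$s_{t+1}\le C\Delta$. Thus $s_{t+1}\le\max\{s_t-cs_t^2,C\Delta\}$. Iterating
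gives the first bound in \eqref{eq:induct}.

\paragraph{The imbalance $D$.} Write $Y=Y_t(z_t)$. Since
$\dotp{w,Yx}=\dotp{x,Y^\top w}$,
\[
D_{t+1}-D_t=\eta^2\big(\|Yx\|^2-\|Y^\top w\|^2\big).
\]
We have $|\dotp{\bar w,Yx}|\le C|v|+2\Delta\ell'$. Together with
\eqref{eq:onestep} and Proposition~\ref{prop:batch}(b), this gives
\begin{align*}
\|Yx\|^2&=\psi^2\ell'^2+O\big((\psi\Delta+\Delta^2)\ell'^2+|v|^2\big),\\
\|Yx\|&\ge\max\{\psi-3\Delta,\,c\sqrt\delta\}\,\ell'
\ge cL^{-2}(\psi+\Delta)\ell' .
\end{align*}
Let $C_1$ be a large constant. Suppose first that $\ell'\ge C_1L^2\ell$. Then
$D_t\le-\|x\|^2/2$, while $-C|v|^2\le D_{t+1}-D_t\le\eta^2\|x\|^2$. So
$|D_{t+1}|\le|D_t|+C|v_t|^2$. The same holds if $\ell\ge C_1L^2\ell'$.

In the remaining case $R^2\le CL^2s$, and
\[
D_{t+1}=(1-\eta^2\psi_t^2)D_t
+O\big((\psi_t\Delta+\Delta^2)L^2s_t+|v_t|^2\big).
\]
For $t\le1/\Delta$ we have $s_t\le C/(t+1)$, so $\sum_t\psi_ts_t\le C$ and these
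errors add up to at most $CL^2\Delta$. For $t>1/\Delta$ this case directly gives
$|D_{t+1}|\le4\|z_t\|^2\le CL^2\Delta$. The other cases add at most
$C\sum_j|v_j|^2\le C\Delta$ in total. This proves the second bound in
\eqref{eq:induct}.

\paragraph{The smaller factor.} Suppose that \eqref{eq:induct} holds before time
$t<t_1$, but that $\ell_t<\delta^{2/5}R_t$. The first two bounds hold at time
$t$, so $R_t^2\preceq\sqrt\delta$.

Go backward from $t$ for at most $H$ steps. If $R_{j+1}\le2R_t$, then
$R_j\le6R_t$ by \eqref{eq:move}. So $\psi_j\preceq\sqrt\delta$ and
$\|\hat z_{j+1}-\hat z_j\|\preceq\sqrt\delta R_t$. By induction,
$\|\hat z_j-\hat z_t\|\preceq\delta^{1/4}R_t$ throughout the window. Since
$R_0\ge\nu$, the window does not reach time zero.

Put $k=t-H$. Using $|v_j|\le\delta^{9/20}R_j$, we find for $k\le j<t$ that
\[
\|w_j\|+\|x_j-x_k\|\preceq\delta^{1/4}R_t,\qquad
R_t/2\le\|x_j\|\le2R_t,\qquad\|w_j\|\|x_j\|\preceq\delta^{3/4}.
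\]
Because $\Pi\bar Y(0)=0$, we have $\|\Pi Y_j(0)\|\le\Delta$. With
Proposition~\ref{prop:unif}(b), this gives
\[
\|\Pi Y_j(z_j)x_j-\Pi Y_j(0)x_k\|\preceq\delta^{3/4}R_t .
\]
Sum over the $H$ steps and apply Proposition~\ref{prop:batch}(b) at time $k$. We
get $\ell_t\ge(c\delta^{3/8}-L^C\delta^{1/2})R_t$, a contradiction because
$3/8<2/5$. This completes the induction, and proves (a) and (b).

\paragraph{Parts (c) and (d).} By \eqref{eq:onestep},
$\ell_{t+1}\le(1+3\Delta\delta^{-2/5})\ell_t\le\rho\ell_t$. This gives the upper
bounds on $r_{t+1}$ and $R_{t+1}$. By \eqref{eq:induct} and \eqref{eq:move}, we
have $R_j\le\rho R_{j+1}$ once $j$ exceeds a constant, and $R_j\le3R_{j+1}$
always. Hence $R_k\le C\rho^{t-k}R_t$, and
$r_t\ge c\delta^{2/5}\rho^{-T}\ge n^{-1/50}$. Iterating \eqref{eq:onestep} gives
(d). \qed

\section{Proof of Theorem~\ref{thm:relative}}\label{app:relative}

We first write each measurement of each iterate as a Gaussian term plus a
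\emph{reaction} caused by reusing the data. The reaction is not negligible, but
it changes slowly. A martingale decomposition turns this into the desired bound.

\subsection{Revealing the data along the trajectory}

Condition on $\bar a=A\bar w$, $\bar b=B\bar x$, the corruptions, all the
weights, and $z_0$. The restriction of $A$ to $\bar w^\perp$ is still standard
Gaussian. Put $e_0=\hat w_0/\ell_0$. For $t=0,1,\dots,T$, perform the following
two operations for both factors.
\begin{enumerate}[label=\arabic*.]
\item Reveal $Ae_t$ and $Be'_t$. This determines $u_t$. Let $o_t\in\RR^m$ be the
unit vector obtained from $u_t$ by Gram--Schmidt against $o_0,\dots,o_{t-1}$. If
$u_t$ lies in their span, choose any unit vector orthogonal to them, as a
function of the past.
\item Reveal $\Pi A^\top o_t$. Write its component orthogonal to $e_0,\dots,e_t$
as $\chi_{t+1}e_{t+1}$, with $\chi_{t+1}>0$ and $\|e_{t+1}\|=1$. By
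\eqref{eq:update}, this determines $w_{t+1}$, and
$\hat w_{t+1}\in\spann(e_0,\dots,e_{t+1})$.
\end{enumerate}
Each vector to which $A$ or $A^\top$ is applied is a function of what has already
been revealed. So the block of $A$ between the orthogonal complements of the
revealed vectors remains standard Gaussian given the past \cite{bolt,lu}.

Let $P_k$ project onto $\spann(o_0,\dots,o_{k-1})$. Define $g_k$ by adding to
$(I-P_k)Ae_k$ an independent standard Gaussian vector in the range of $P_k$. Then
the vectors $g_k,g_k'$ are i.i.d.\ $N(0,I_m)$ and independent of the initial
conditioning. Moreover,
\begin{equation}\label{eq:Aek}
Ae_0=g_0,\qquad Ae_k=\chi_ko_{k-1}+(I-P_k)g_k\quad(k\ge1).
\end{equation}
The variables $\chi_k^2$ and $\|P_kg_k\|^2$ are chi-square with $d_1-1-k$ and $k$
degrees of freedom. So, with high probability, $\chi_k^2=(1+o(1))d_1$ and
$\|P_kg_k\|\le\log n$ for all $1\le k\le T$. We work on this event and on those
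of Section~\ref{sec:sample} and Lemma~\ref{lem:geom}.

Let $t<t_1$ and $c_{t,k}=\dotp{\hat w_t,e_k}$. By
Proposition~\ref{prop:batch}(a), the vectors $u_0,\dots,u_t$ are linearly
independent. In particular,
\begin{equation}\label{eq:diagonal}
c_{t+1,t+1}=-\eta\chi_{t+1}\dotp{u_t,o_t}/m\ne0 .
\end{equation}
By \eqref{eq:Aek},
\[
Aw_t=\alpha_t\bar a+\sum_{k\le t}c_{t,k}g_k+\Xi_t,\qquad
\Xi_t=\sum_{k=1}^tc_{t,k}(\chi_ko_{k-1}-P_kg_k)=\sum_{j<t}\gamma_{t,j}u_j
\]
for unique coefficients $\gamma_{t,j}$. The vector $\Xi_t$ is the reaction.

Put $\varepsilon_t=\min\{\sqrt\delta,\delta/R_t^2\}$. We claim that, for $k\le t$
and $j<t$,
\begin{equation}\label{eq:reaction}
\|\Xi_t\|_m\preceq\varepsilon_t\ell_t,\qquad
\|\Xi_t-\vartheta_{t,k}\Xi_k\|_m\preceq\delta\rho^{t-k}R_t,\qquad
|\gamma_{t,j}|\le\delta^{1/11}\rho^{2(t-j)} .
\end{equation}
Indeed, $\Xi_t$ is the image of $\hat w_t$ under a linear map that does not
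depend on $t$. This map annihilates $\hat w_0$ and has norm at most
$C\sqrt\delta$ into $(\RR^m,\|\cdot\|_m)$. The second bound thus follows from
Lemma~\ref{lem:geom}(c),(d). We also get
\[
\|\Xi_t\|_m\le C\sqrt\delta\,\min\Big\{\ell_t,\ \Delta\sum_{j<t}R_j\Big\}.
\]
If $t>1/\Delta$ or $r_t<R_t/2$, then $R_t^2\preceq\sqrt\delta$, and the first
bound follows at once. Otherwise $\ell_t\ge R_t/2$ and $R_j^2\preceq1/(j+1)$ for
$j\le t$. Then $\sum_{j<t}R_j\preceq1/R_t$, and the first bound follows again.
Finally, Proposition~\ref{prop:batch}(a) gives
$|\gamma_{t,j}|\le C\rho^{t-j}\sqrt\delta R_t/r_j\le C\delta^{1/10}\rho^{2(t-j)}$.

\subsection{Reduction to one measurement}

The rows
$Z_i=(\bar a_i,\bar b_i,\xi_i,(\omega_{j,i},g_{j,i},g'_{j,i})_{j\le t})$ are
i.i.d. Let $Z$ be an independent copy, whose coordinates we write without the
index $i$, and let $y=\bar a\bar b+\xi$. For a parameter
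$\Theta=(\alpha_j,\beta_j,c_{j,k},c'_{j,k},\gamma_{j,k},\gamma'_{j,k})_{j\le t}$,
define functions of $Z$, and their primed counterparts, recursively by
\begin{gather*}
p_j^0=\alpha_j\bar a+\sum_{k\le j}c_{j,k}g_k,\qquad
\Xi_j=\sum_{k<j}\gamma_{j,k}U_k,\qquad p_j=p_j^0+\Xi_j,\\
\mathsf S_j=\sign(p_jp_j'-y),\qquad U_j=\omega_j\mathsf S_jp'_j .
\end{gather*}
Let $\Theta_t$ be the parameter realized by the trajectory. At $\Theta=\Theta_t$
and $Z=Z_i$, the functions $U_j$ and $\Xi_j$ equal exactly the $i$-th entries of
the vectors $u_j$ and $\Xi_j$.

Call $\Theta$ \emph{admissible} if $\alpha_j^2+\sum_kc_{j,k}^2\le C_0$ and
$|\gamma_{j,k}|\le\delta^{1/11}\rho^{2(j-k)}$, and likewise for the primed
parameters. Then $\Theta_t$ is admissible for $t<t_1$. Let $G$ be the vector of
the $2t+4$ Gaussian coordinates of $Z$. For admissible $\Theta$, induction on $j$
gives $|p_j|,|p'_j|\le C\rho^{3j}\|G\|$.

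Consider a product of two of the functions
$\bar a,\bar b,g_k,g_k',U_k,U_k',\Xi_k,\Xi_k'$ with $k\le t$. As $\Theta$ ranges
over the admissible parameters, this product generates a class with envelope
$C\rho^{6t}\|G\|^2$. By (T1) its VC dimension is $O((t+1)^4)$. Let $N_t$ be the
largest deviation of an empirical average from its mean over all these classes.
By (T2), $\EE N_t\le C(t+1)^5\rho^{6t}/\sqrt m$. Define
\[
N=\sqrt m\sum_{t\le T}\rho^{-7t}N_t,\qquad\text{so that}\qquad
\EE N\le C,\quad N_t\le N\rho^{7t}/\sqrt m .
\]
With high probability $N\le\log n$. Then $N_t\le n^{-2/5}$ for all $t\le T$, by
\eqref{eq:rates}.

From now on, expectations, probabilities and $L^p$ norms refer to $Z$, with
$\Theta$ frozen at its realized value. Since $r_t\ge n^{-1/50}$, the first two
bounds in \eqref{eq:reaction} remain true with $\|\cdot\|_2$ in place of
$\|\cdot\|_m$.

\subsection{The effect of the reaction is almost predictable}

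By \eqref{eq:diagonal} there are unique numbers $\mu_0,\mu_1,\dots$ with
$\alpha_j=\sum_{k\le j}c_{j,k}\mu_k$. Put $\tilde g_k=g_k+\mu_k\bar a$ and
$\tilde g'_k=g'_k+\mu'_k\bar b$, so that $p_j^0=\sum_kc_{j,k}\tilde g_k$. For
$k\ge-1$, let $\cG_k$ be the $\sigma$-field generated by
\[
\xi,\quad\bar a^2,\quad\bar b^2,\quad\bar a\bar b,\quad
\text{all the weights},\quad\text{and}\quad(\tilde g_j,\tilde g'_j)_{j\le k}.
\]
By induction, $U_k$ is $\cG_k$-measurable and $\Xi_k$ is $\cG_{k-1}$-measurable.

Let $\mathsf S_t^0=\sign(p_t^0p_t'^0-y)$. Then $U_t^0=\omega_t\mathsf S_t^0p_t'^0$
is what a fresh measurement would contribute. Define
\[
W_t=U_t-U_t^0,\qquad W_{t,k}=-\omega_t\sign(y)\,\vartheta'_{t,k}\,\Xi'_k .
\]
The variable $W_{t,k}$ is $\cG_{k-1}$-measurable. Write $\|\cdot\|_*$ for the
$L^{1000/999}$ norm.

\begin{lemma}\label{lem:predict}
For $0\le k\le t<t_1$, we have
$\|W_t-W_{t,k}\|_*\le\delta^{1/40}\rho^{t-k}\sqrt\delta\,r_t$.
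\end{lemma}

\begin{proof}
Drop the subscript $t$, and put $\varrho=r/R\ge\delta^{2/5}$. Note that
$s\varepsilon\le\varrho\delta$ and $(\varrho\delta)^{2/3}\ge\delta$. We use the
identity
\begin{equation}\label{eq:threeterms}
W_t-W_{t,k}=\omega\Big[(\mathsf S-\mathsf S^0)p'^0+(\mathsf S+\sign y)\,\Xi'
-\sign(y)\big(\Xi'-\vartheta'_{t,k}\Xi'_k\big)\Big].
\end{equation}
Outside an event of probability $\preceq\delta$, we have $|\Xi|\le\ell$,
$|p^0|\le L\ell$ and $|p'^0|\le L\ell'$. In that case
\[
|pp'-p^0p'^0|\le2L\big(\ell|\Xi'|+\ell'|\Xi|\big),
\]
and the right side has $L^2$ norm $\preceq s\varepsilon\le\varrho\delta$. The
variable $p^0p'^0-y$ has the law of $a^\top X_tb-\xi$, and $\|X_t\|\ge1/2$. Apply
\eqref{eq:smallball} and Chebyshev's inequality at the threshold
$(\varrho\delta)^{2/3}$ to get
\[
\PP(\mathsf S\ne\mathsf S^0)\preceq(\varrho\delta)^{2/3}.
\]
Also, by \eqref{eq:smallball},
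\[
\PP(\mathsf S^0\ne-\sign y)\le\PP(|y|\le L^2s)+\delta\preceq s+\delta .
\]
Apply H\"older's inequality to \eqref{eq:threeterms}, using the $L^{1000}$ norm
of $p'^0$ and the $L^2$ norm of $\Xi'$. Both probability bounds are at least
$\delta$, so
\[
\|W_t-W_{t,k}\|_*\preceq\delta^{-1/500}R\Big[(\varrho\delta)^{2/3}
+\varepsilon\sqrt s+\varepsilon(\varrho\delta)^{1/3}+\delta\rho^{t-k}\Big].
\]
We have $\varepsilon\le\sqrt\delta$ and
$\varepsilon\sqrt s\le\varrho^{1/2}\delta^{3/4}$. After division by
$\varrho\sqrt\delta$, the four terms in brackets are at most $\delta^{1/30}$,
$\delta^{1/20}$, $\delta^{1/15}$ and $\delta^{1/10}\rho^{t-k}$. The lemma follows
because $1/30-1/500>1/40$.
\end{proof}

\subsection{The hidden sign}

Given $\cG_{-1}$, the pair $(\bar a,\bar b)$ is known up to a uniform sign.
Bayes' formula gives
\begin{equation}\label{eq:tanh}
M_k:=\EE[\bar a\mid\cG_k]
=\bar a\tanh\Big(\sum_{j\le k}
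\big(\mu_j\bar a\tilde g_j+\mu_j'\bar b\tilde g_j'\big)\Big),\qquad M_{-1}=0 .
\end{equation}
The function $\tanh$ is bounded by one and $1$-Lipschitz, and
$\min\{2,u^2\}\le2|u|$. Hence
\[
\|M_k-M_{k-1}\|_{1000}\le C(|\mu_k|+|\mu'_k|),
\]
whatever the sizes of $\mu_k$ and $\mu'_k$. Both $M_k-M_{k-1}$ and $g_k$ have
conditional mean zero given $\cG_{k-1}$. Therefore
\[
\EE[\bar aW_t]=\sum_{k=0}^t\EE\big[(M_k-M_{k-1})(W_t-W_{t,k})\big],\qquad
\EE[g_kW_t]=\EE\big[g_k(W_t-W_{t,k})\big].
\]
Put $\mathsf m_k=\sqrt\delta\,r_k(|\mu_k|+|\mu_k'|)$. Lemma~\ref{lem:predict} and
$r_t\le\rho^{t-k}r_k$ give
\[
|\EE[\bar aW_t]|+\sum_{k\le t}|\mu_k|\,|\EE[g_kW_t]|
\le C\delta^{1/40}\sum_{k\le t}\rho^{2(t-k)}\mathsf m_k .
\]

The vector $(\bar a,g_0,\dots,g_t)$ has the law of the coordinates of a fresh $a$
along $\bar w,e_0,\dots,e_t$. So
\[
\EE[\bar aU_t^0]=\dotp{\bar w,\bar Y(z_t)x_t},\qquad
\EE[g_kU_t^0]=\dotp{e_k,\bar Y(z_t)x_t}=h_tc_{t,k}.
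\]
We now return to empirical averages. The quantity $\dotp{\bar a,u_t}_m$ is within
$N_t$ of $\EE[\bar aU_t]$. The quantity $\dotp{(I-P_k)g_k,u_t}_m$ is within
$2n^{-2/5}\le\delta r_k$ of $\EE[g_kU_t]$. We conclude that
\begin{equation}\label{eq:twoerrors}
|\mathsf e_t|\le\cE_t,\qquad
\Big|\sum_{k\le t}\mu_k\dotp{(I-P_k)g_k,u_t}_m-h_t\alpha_t\Big|\le\cE_t,
\end{equation}
where
\[
\cE_t=C\delta^{1/40}\sum_{k\le t}\rho^{2(t-k)}\mathsf m_k+N\rho^{7t}/\sqrt m .
\]

\subsection{Closing the recursion}

It remains to bound $\mathsf m_k$. Let $t<t_1$ and
$e_*=\sum_{k\le t+1}\mu_ke_k$. Then $\dotp{e_*,w_j}=\dotp{\bar w,w_j}$ for
$j\le t+1$. Subtracting consecutive identities and using \eqref{eq:update} gives
\[
\dotp{Ae_*,u_j}=\dotp{\bar a,u_j}\qquad(j\le t).
\]
By \eqref{eq:Aek},
\[
Ae_*=\Sigma+\sum_{k\le t+1}\mu_k(I-P_k)g_k,\qquad
\Sigma:=\sum_{k=1}^{t+1}\mu_k\chi_ko_{k-1}\in\spann(u_0,\dots,u_t).
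\]
We have $(I-P_k)u_j=0$ for $k>j$. So \eqref{eq:twoerrors},
Proposition~\ref{prop:pop} and $h_j\le C_0$ give
\[
|\dotp{\Sigma,u_j}_m|\le C|v_j|+2\cE_j\qquad(j\le t).
\]
Write $\Sigma=\sum_j\gamma_ju_j$. By Proposition~\ref{prop:batch}(a),
\[
\|\Sigma\|_m^2=\sum_j\gamma_j\dotp{\Sigma,u_j}_m
\le C\|\Sigma\|_m\sum_{j\le t}\rho^{t-j}\,\frac{|v_j|+\cE_j}{r_j}.
\]
On the other hand, the $o_k$ are orthonormal, so
$\|\Sigma\|_m\ge c\sqrt\delta\,|\mu_{t+1}|$. With Lemma~\ref{lem:geom}(c), we get
\begin{equation}\label{eq:closing}
\mathsf m_{t+1}\le C\sum_{j\le t}\rho^{2(t-j)}(|v_j|+\cE_j).
\end{equation}
Also $\mathsf m_0\le2|v_0|$, because $\mu_0=\alpha_0/\ell_0$.

By definition, $V_j\le\rho^{-7(t-j)}V_t$ and
$N\rho^{7t}/\sqrt m\le2\sqrt\delta\,V_t$. Suppose that $\mathsf m_k\le C_2V_k$
for $k\le t$. Then, for small $\delta$,
\[
\cE_j\le(CC_2\delta^{1/40}+2\sqrt\delta)V_j\le V_j\qquad(j\le t).
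\]
Now \eqref{eq:closing} gives $\mathsf m_{t+1}\le CV_t$, with $C$ independent of
$C_2$. Choosing $C_2$ large closes the induction. Hence
$\cE_t\le C\delta^{1/40}V_t$, and the theorem follows from \eqref{eq:twoerrors}.
\qed

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

We keep the notation of Appendix~\ref{app:relative}. The first paragraph of the
proof of Theorem~\ref{thm:escape} shows that, for fixed $t$, we have $t<t_1$ with
high probability and $v_t=O_{\PP}(n^{-1/2})$. We prove two claims by induction on
$t$.
\begin{enumerate}[label=(\roman*)]
\item $\Theta_t$ converges in probability to a deterministic $\Theta_t^*$, in
which $\alpha_j=\beta_j=0$ and $c_{j,j}c'_{j,j}\ne0$.
\item Up to $o_{\PP}(1)$, both $\sqrt m\,\alpha_t$ and $\sqrt m\,\beta_t$ are
deterministic linear combinations of $\sqrt m\,\alpha_0$, $\sqrt m\,\beta_0$ and
\[
m^{-1/2}\sum_i\bar a_iU_j(Z_i;\Theta_j^*),\qquad
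m^{-1/2}\sum_i\bar b_iU'_j(Z_i;\Theta_j^*)\qquad(j<t).
\]
\end{enumerate}
The summands in (ii) are i.i.d., square integrable and independent of $z_0$. They
are centered by \eqref{eq:tanh}, since $\mu=\mu'=0$ at $\Theta_j^*$. So (ii) and
the central limit theorem prove the lemma.

Both claims are clear for $t=0$. Assume them up to time $t$. At $\Theta_t^*$ the
diagonal coefficients are nonzero, so the residuals $p_jp_j'-y$ are almost surely
nonzero. By dominated convergence, $\Theta\mapsto U_j$ is then continuous into
$L^4$ at $\Theta_t^*$.

For (i), this continuity and $N_t=o_{\PP}(1)$ show that all empirical inner
products among the $u_j$ and $g_k$, with $j,k\le t$, converge to constants. The
limiting Gram matrix of $u_0,\dots,u_t$ is invertible, by
Proposition~\ref{prop:batch}(a) and $\|x_j\|\ge|c'_{j,j}|$. So the coefficients
of $\sqrt m\,o_k$ in the basis $(u_j)$ converge. The ratios $\chi_k/\sqrt m$
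converge to a positive constant. By \eqref{eq:Aek}, the numbers
\[
c_{t+1,k}=c_{t,k}-\eta\dotp{Ae_k,u_t}_m
\]
therefore converge, and then so do the coefficients $\gamma_{t+1,j}$ of
$\Xi_{t+1}$. By \eqref{eq:diagonal}, the limit of $c_{t+1,t+1}$ is nonzero. This
proves (i) at time $t+1$.

For (ii), recall that $\alpha_{t+1}=\alpha_t-\eta\dotp{\bar a,u_t}_m$. The class
$\{\bar aU_t(\cdot\,;\Theta):\Theta\text{ admissible}\}$ is Donsker by (T2).
Asymptotic equicontinuity gives
\[
\sqrt m\,\dotp{\bar a,u_t}_m=m^{-1/2}\sum_i\bar a_iU_t(Z_i;\Theta_t^*)
+\sqrt m\,\EE[\bar aU_t]+o_{\PP}(1),
\]
where the expectation is taken at $\Theta_t$. The vector $(\mu_k)_{k\le t}$ is
obtained from $(\alpha_j)_{j\le t}$ by inverting the triangular matrix
$(c_{j,k})$, which has an invertible limit. In particular it is
$O_{\PP}(n^{-1/2})$. We have $\EE[\bar aU_t]=\EE[M_tU_t]$ and
$|\tanh u-u|\le u^2$, so \eqref{eq:tanh} yields
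\[
\sqrt m\,\EE[\bar aU_t]=\sum_{k\le t}
\Big(\sqrt m\,\mu_k\,\EE[\bar a^2g_kU_t]
+\sqrt m\,\mu_k'\,\EE[\bar a\bar bg'_kU_t]\Big)+o_{\PP}(1).
\]
The expectations on the right converge to their values at $\Theta_t^*$. This
proves (ii) at time $t+1$. \qed

\section{Proof of Lemma~\ref{lem:climb}}\label{app:climb}

By symmetry, assume $v^+_{t_1}>0$. Let $E=(R^2+2(v^-)^2)^{1/2}$ be the distance
from $z$ to the line $\RR\bar z$. Then
\[
\|z\|^2=2(v^+)^2+E^2,\qquad D=4v^+v^-+\ell^2-\ell'^2 .
\]
Suppose that $0<v_t^+\le1-\kappa_0$ and $E_t\le1$. Then $\|z_t\|\le2$ and
$\kappa_0\le1-\alpha_t\beta_t\le\|X_t\|\le3$, so $c_0\le\lambda_t\le C_0$.
Substitute the two identities into \eqref{eq:signal}, and use
Proposition~\ref{prop:unif}(a). This gives
\begin{align*}
v^+_{t+1}&=\big(1+\eta\lambda_t(1-(v_t^+)^2)\big)v_t^+
+O\big(E_t^2v_t^++E_t^3+\Delta\|z_t\|\big),\\
v^-_{t+1}&=\big(1-\eta\lambda_t(1-(v_t^+)^2)\big)v_t^-
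+O\big(E_t^2+\Delta\|z_t\|\big).
\end{align*}
The population force on $\hat z$ is $(h\hat w,h'\hat x)$. By
Proposition~\ref{prop:pop}, it has norm at most $C_0R$ and nonnegative inner
product with $\hat z$. So $R_{t+1}\le(1+C_0\eta^2)R_t+\Delta\|z_t\|$. Altogether,
for some $c_1>0$ depending only on $\kappa$ and $\nu$,
\begin{equation}\label{eq:climb}
\begin{aligned}
v^+_{t+1}&\ge(1+2c_1\eta)v_t^+-C\big(E_t^2v_t^++E_t^3+\Delta E_t
+\Delta v_t^+\big),\\
E_{t+1}&\le(1+C_0\eta^2+CE_t+C\Delta)E_t+C\Delta v_t^+ .
\end{aligned}
\end{equation}

Let $t_2$ be the first time after $t_1$ at which $v^+>1-\kappa_0$. We claim that,
for $t_1\le t\le t_2$,
\begin{equation}\label{eq:tube}
v_t^+\ge(1+c_1\eta)^{t-t_1}v^+_{t_1},\qquad
E_t\le E_{t_1}(v_t^+/v^+_{t_1})^{1/10}+\sqrt\Delta\,v_t^+ .
\end{equation}
This is trivial at $t_1$. Theorem~\ref{thm:escape} gives
$E_{t_1}\le\delta^{6/25}$ and $E_{t_1}/v^+_{t_1}\le C\delta^{-9/20}$. So whenever
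\eqref{eq:tube} holds and $v_t^+\le1$, we have
\[
E_t\le\delta^{1/6},\qquad E_t^3/v_t^+\le C\delta^{3/100},\qquad
\Delta E_t/v_t^+\preceq\delta^{1/20}.
\]
For $t<t_2$, and with $\eta$ and then $\delta$ small, \eqref{eq:climb} therefore
becomes
\[
v^+_{t+1}\ge(1+c_1\eta)v_t^+,\qquad
E_{t+1}\le(1+c_1\eta)^{1/10}E_t+C\Delta v_t^+ .
\]
These inequalities give \eqref{eq:tube} at time $t+1$.

Since $v^+_{t_1}\ge n^{-1/2}$ and $t_1\le T$, we get $t_2\le C\log n$. One step
changes $v^+$ by at most $2\eta\le\kappa_0$, so
$1-\kappa_0<v^+_{t_2}\le1$. Thus
$\|z_{t_2}-\bar z\|^2=2(1-v^+_{t_2})^2+E_{t_2}^2\le4\kappa_0^2$. \qed

\end{document}
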